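# Inactive responses in the envelope model: optimal testing and sample size thresholds in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

In an envelope model, a response with zero regression coefficients may still be active because of its covariance with other responses. We ask how many observations are needed to decide whether a given response is active, when the number of active responses is unrestricted. With $r$ normally distributed responses and a known envelope dimension $u$, a sample size of order $r^{1-1/u}$ is necessary and sufficient. When $u$ is unknown and $r$ is at least proportional to the sample size $n$, the smallest Kullback–Leibler separation that can be detected uniformly has order $\log(1+r/n)/\log(1+r)$. A polynomial-time test attains both bounds, with no sparsity assumption on the covariance matrix or its inverse. The second result rests on a property of the covariance graph: all responses at least $K$ steps from those with nonzero coefficients can be made inactive at a Kullback–Leibler cost of order $1/K$, and this order is sharp.

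*Some key words*: Covariance graph; Envelope model; Krylov subspace; Minimax testing; Response variable selection.

## 1. Introduction

### 1·1. Background

We study $n$ independent observations from the regression

$$Y=\mu_Y+\beta(X-\mu_X)+\varepsilon, \tag{1}$$

with $r$ responses and a fixed number $p$ of predictors. The vectors $X\sim N(\mu_X,\Sigma_X)$ and $\varepsilon\sim N(0,\Sigma)$ are independent.

The envelope of Cook et al. (2010) is the smallest reducing subspace of $\Sigma$ containing the columns of $\beta$. Su et al. (2016) call a response inactive if its coordinate vanishes on the envelope, and active otherwise. Their Proposition 1 shows that an active response is joined, in the covariance graph, to a response with nonzero coefficients. Their high-dimensional selection theorem takes the envelope dimension as given and assumes $(r+s)\log r=o(n)$, where $s$ counts nonzero entries of inverse covariance matrices. Their yeast data, however, have $n=177$ and $r=396$, and 371 responses are declared active. This raises the question of what can be learned about the status of a response when $r>n$ and most responses may be active.

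Other work on response selection classifies responses by their coefficients or by conditional correlations (Hu et al., 2023; Khare & Su, 2024). Uncertainty about the envelope dimension is treated by Eck & Cook (2017) and Zhang & Mai (2018). Activity poses a different problem, because it can be carried by a long sequence of covariances. We show that seeing a sequence of length $k$ can require order $r^{1-1/k}$ observations, while ignoring all longer sequences costs at most order $1/k$ in divergence.

The closest statistical results we know concern explained variance in univariate regression with unknown predictor covariance. Kong & Valiant (2018) estimate forms of degree $k$ in a covariance matrix from a sample whose size is the dimension raised to the power $1-1/k$. Our statistic is a symmetrized version of theirs. Verzelen & Gassiat (2018) show that explained variance cannot be estimated consistently when the dimension exceeds $n^{1+c}$. For our problem we obtain matching bounds at every fixed degree, and also when the degree grows with $n$. The lower bounds use moment matching, as in Lepski et al. (1999) and Cai & Low (2011). Their main step applies the variance bound for our test with observations and variables exchanged.

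The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $[A,B]=AB-BA$, use $\oplus$ for direct sums, and let $\mathrm i=\sqrt{-1}$. No constant depends on $n$ or $r$. Proofs are in the Supplementary Material.

### 1·2. Envelopes and inactive responses

The envelope is the Krylov subspace $\mathcal E=\operatorname{span}(\beta,\Sigma\beta,\Sigma^2\beta,\ldots)$; see Cook et al. (2013). Its dimension is $u$. Let $\Xi$ be the covariance matrix of $(X^T,Y^T)^T$, of order $m=p+r$. Subscripts $X$, $Y$ and $\mathcal I$ select the predictors, the responses and a set $\mathcal I$ of responses.

For every $w\in\mathbb R^m$ we have $(\Xi w)_Y=\Sigma w_Y+\beta(\Xi w)_X$. By induction,

$$(\Xi^k)_{YX}=\sum_{j=0}^{k-1}\Sigma^j\beta\,(\Xi^{k-j})_{XX}. \tag{2}$$

Define

$$\tau_K(\mathcal I)=\sum_{k=1}^K\|(\Xi^k)_{\mathcal IX}\|_F^2.$$

System (2) is triangular with invertible leading coefficient $\Sigma_X$. Hence $\tau_K(\mathcal I)=0$ if and only if the rows $\mathcal I$ of $\beta,\ldots,\Sigma^{K-1}\beta$ vanish. In particular, the responses in $\mathcal I$ are inactive if and only if $\tau_K(\mathcal I)=0$ for all $K$.

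## 2. Testing for an inactive response

### 2·1. Formulation

*Assumption* 1. The eigenvalues of $\Xi$ lie in $[1/\kappa,\kappa]$ for a given constant $\kappa>1$.

An arbitrarily small change in $\Sigma$ can change the envelope completely, so a large loading on the envelope does not guarantee detectability. We measure activity by

$$\delta(\mathcal I)=2\inf_{\Xi'}\mathrm{KL}\{N(0,\Xi)\,\|\,N(0,\Xi')\},$$

where $\Xi'$ ranges over the positive-definite matrices under which all responses in $\mathcal I$ are inactive.

Call a subspace of $\mathbb R^m$ admissible if it contains the predictor axes and is orthogonal to the axes in $\mathcal I$. The responses in $\mathcal I$ are inactive under $\Xi'$ exactly when an admissible subspace reduces $\Xi'$. For a given subspace, the best $\Xi'$ is the corresponding block-diagonal part of $\Xi$. Therefore

$$\delta(\mathcal I)=\min_{\mathcal S\text{ admissible}}J_\Xi(\mathcal S),\qquad J_\Xi(\mathcal S)=\log|G^T\Xi G|+\log|G^T\Xi^{-1}G|, \tag{3}$$

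where $G$ is an orthonormal basis of $\mathcal S$. Up to an additive constant, $J_\Xi$ is the population envelope objective function. The minimum in (3) runs over all dimensions, and it is zero exactly when the responses in $\mathcal I$ are inactive.

We test the status of $Y_1$, and write $\delta$ and $\tau_K$ when $\mathcal I=\{1\}$. The minimax risk at separation $\epsilon$ is

$$\mathcal R(\epsilon)=\inf_{\text{tests}}\Big\{\sup_{\delta=0}\operatorname{pr}(\text{reject})+\sup_{\delta\ge\epsilon}\operatorname{pr}(\text{accept})\Big\}.$$

The suprema are over models (1) satisfying Assumption 1, and an empty supremum is zero. Let $\mathcal R_u(\epsilon)$ be the same quantity with both suprema restricted to envelope dimension $u$.

### 2·2. Distance in the covariance graph

**Theorem 1.** *Under Assumption 1, there is a constant $C_1$ depending only on $\kappa$ such that, for every set $\mathcal I$ and every integer $K\ge1$,*

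$$\delta(\mathcal I)\le \frac{C_1p}{K}+C_1^K\tau_K(\mathcal I).$$

The covariance graph joins two responses when the corresponding entry of $\Sigma$ is nonzero. A response with nonzero coefficients is called dynamic. The nonzero rows of $\Sigma^j\beta$ lie within $j$ steps of a dynamic response, which gives the following consequence.

**Corollary 1.** *Under Assumption 1, if every response in $\mathcal I$ is at least $K$ steps from every dynamic response, then $\delta(\mathcal I)\le C_1p/K$.*

The bound does not depend on $r$, on the size of $\mathcal I$ or on the degrees of the graph. Letting $K\to\infty$ recovers Proposition 1 of Su et al. (2016). Section 3 shows that the order $1/K$ is attained.

### 2·3. Algorithm

Let $\theta_k$ be the first row of $(\Xi^k)_{YX}$, so that $\tau_K=\sum_{k\le K}\|\theta_k\|^2$.

*Algorithm* 1. Test of order $K\le n/4$ with threshold $t$.

1. Form $K$ disjoint subsamples of size $\lfloor n/K\rfloor$, with unbiased sample covariance matrices $\hat\Xi_1,\ldots,\hat\Xi_K$.
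2. For $k=1,\ldots,K$, let $\hat\theta_k$ be the average of the first row of $(\hat\Xi_{l_1}\cdots\hat\Xi_{l_k})_{YX}$ over all ordered tuples of distinct indices.
3. Declare $Y_1$ active if $\sum_{k\le K}\|\hat\theta_k\|^2>t$.

Step 2 can be computed by the subset recursion used in colour coding (Alon et al., 1995). Let $w_\emptyset$ be the first $p$ columns of $I_m$, and put $w_S=\sum_{l\in S}\hat\Xi_lw_{S\setminus\{l\}}$ for nonempty $S\subseteq\{1,\ldots,K\}$. Summing over $|S|=k$ gives the required sums for all responses at once, in $O(2^Knmp)$ operations.

**Proposition 1.** *Under Assumption 1, there is a constant $C_2$ depending only on $p$ and $\kappa$ such that*

$$E\sum_{k=1}^K\|\hat\theta_k-\theta_k\|^2\le \frac{C_2^K}{n}\Big(1+\frac rn\Big)^{K-1}.$$

Averaging over all orders is important. With a single order, $r/n$ would be replaced by $Kr/n$, and the upper bound in Theorem 3 would lose a factor $\log\log n$ when $r$ is proportional to $n$.

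### 2·4. Theoretical properties

**Theorem 2.** *Fix $p$, $\kappa$, $u\ge2$ and $\alpha\in(0,1)$. There is $\epsilon_0>0$ such that for each $\epsilon\in(0,\epsilon_0]$ there are constants $c,C>0$ with the following properties:*

*(i) if $n\ge Cr^{1-1/u}$, then $\mathcal R_u(\epsilon)\le\alpha$, and Algorithm 1 with $K=u$ attains this bound;*

*(ii) if $n\le cr^{1-1/u}$, then $\mathcal R_u(\epsilon)\ge1-\alpha$.*

When $u=1$, active and dynamic responses coincide, and the required sample size does not grow with $r$. For $u=2$ it has order $r^{1/2}$, and for $u=3$ it has order $r^{2/3}$. For every fixed $u$, reliable testing is possible with far fewer observations than responses. A further logarithmic factor allows all responses to be tested together.

**Corollary 2.** *In the setting of Theorem 2, suppose $n\ge C'r^{1-1/u}\log(2r)$ for a sufficiently large constant $C'$. There is a polynomial-time rule which, with probability at least $1-1/(4r)$, selects no inactive response and selects every response $i$ with $\delta(\{i\})\ge\epsilon$.*

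We now remove all knowledge of the envelope dimension. Put

$$\psi_{n,r}=\frac{\log(1+r/n)}{\log(1+r)}.$$

**Theorem 3.** *Fix $p$, $\kappa$, $\gamma>0$ and $\alpha\in(0,1)$. There are constants $c,C>0$ with the following properties:*

*(i) if $r\ge\gamma n$, then $\mathcal R(C\psi_{n,r})\le\alpha$, and a polynomial-time test attains this bound;*

*(ii) if $r\ge80$, then $\mathcal R(c\psi_{n,r})\ge1-\alpha$ for every $n\ge1$.*

When $r$ is proportional to $n$, the optimal separation has order $1/\log n$, although each coefficient of $Y_1$ can be estimated at rate $n^{-1/2}$. For $r\ge n\to\infty$, every fixed separation can be detected with risk tending to zero if and only if $r=n^{1+o(1)}$.

## 3. Least favourable regressions

One family of regressions gives all the lower bounds. We take $p=1$, since further predictors can be added as independent standard normal variables. Let

$$K\ge1,\qquad r\ge10K,\qquad 0<h\le h_0=\min\{1/4,(1-1/\kappa)/2\}.$$

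Write the responses as $(Y_1,Y_2,Z)$. The vector $Z$ consists of three groups $Z^{(1)},Z^{(2)},Z^{(3)}$ of size $K$ and $N=r-2-3K\ge r/2$ further variables. For $0\le\phi\le\pi/2$, put

$$Y_\phi=Y_1\cos\phi+Y_2\sin\phi,\qquad Y'_\phi=-Y_1\sin\phi+Y_2\cos\phi.$$

Give $X$, $Y_\phi$, $Y'_\phi$ and the elements of $Z$ zero means and unit variances. Neighbours in the three chains

$$X,Z^{(1)}_1,\ldots,Z^{(1)}_K,Y_\phi;\qquad Z^{(2)}_1,\ldots,Z^{(2)}_K,Y'_\phi;\qquad Z^{(3)}_1,\ldots,Z^{(3)}_K$$

have covariance $h$, and all other covariances are zero. Finally, replace $Z$ by $OZ$ for an orthogonal matrix $O$.

The eigenvalues of $\Xi$ lie in $[1-2h,1+2h]$, so Assumption 1 holds. The envelope is spanned by the response directions of the first chain, so $u=K+1$. At $\phi=0$, $Y_1$ is active and $Y_2$ is inactive. At $\phi=\pi/2$ their roles are reversed.

**Proposition 2.** *At $\phi=0$, for every $O$, we have $\delta\ge h^2/\{\kappa^2(K+1)\}$.*

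For $O=I$, the response $Y_1$ is $K$ steps from the only dynamic response. Thus Corollary 1 has the correct order in $K$.

Let $Q_\phi$ be the law of the sample when $O$ is drawn once from the uniform distribution on the orthogonal group.

**Proposition 3.** *There is a universal constant $C_0$ with the following property. Put*

$$x=\{8C_0h^2(n+2K)/r\}^{1/2},\qquad y=hn^{1/2}x^K.$$

*If $x\le1/2$, the total variation distance between $Q_0$ and $Q_{\pi/2}$ is at most $2y+6y^2$.*

When $y$ is small, no procedure can reliably tell which of $Y_1$ and $Y_2$ is active. This is so even though the axis of the active response lies wholly in the envelope, and $u$ and the eigenvalues of $\Xi$ are known.

## 4. Discussion

The envelope dimension controls the difficulty of response selection through the exponent $1-1/u$. When that dimension is unknown, the data reveal sequences of covariances up to a length of order $1/\psi_{n,r}$, and Theorem 1 bounds what remains unseen.

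The regressions in § 3 typically have $r-1$ active responses, so the lower bounds do not exclude faster selection when few responses are active. The lower bounds also apply to any larger class of distributions, whereas Proposition 1 uses normality.

For $r=o(n)$ and unknown $u$, Theorem 3(ii) gives a lower bound of order $r/(n\log r)$. We have not proved a matching upper bound in that range. We have not optimized the constants or studied the test numerically.

## References

Alon, N., Yuster, R. & Zwick, U. (1995). Color-coding. *J. Assoc. Comp. Mach.* **42**, 844–56.

Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–41.

Cook, R. D., Helland, I. S. & Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Statist. Soc.* B **75**, 851–77.

Cook, R. D., Li, B. & Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with Discussion). *Statist. Sinica* **20**, 927–1010.

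Davidson, K. R. (1985). Almost commuting Hermitian matrices. *Math. Scand.* **56**, 222–40.

Eck, D. J. & Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. *Biometrika* **104**, 743–9.

Hu, J., Huang, J., Liu, X. & Liu, X. (2023). Response best-subset selector for multivariate regression with high-dimensional response variables. *Biometrika* **110**, 205–23.

Kachkovskiy, I. & Safarov, Y. (2016). Distance to normal elements in $C^*$-algebras of real rank zero. *J. Am. Math. Soc.* **29**, 61–80.

Khare, K. & Su, Z. (2024). Response variable selection in multivariate linear regression. *Statist. Sinica* **34**, 1325–45.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Info. Proces. Syst.* **31**.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–53.

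Lyons, R. (2003). Determinantal probability measures. *Publ. Math. IHÉS* **98**, 167–212.

Su, Z., Zhu, G., Chen, X. & Yang, Y. (2016). Sparse envelope model: efficient estimation and response variable selection in multivariate linear regression. *Biometrika* **103**, 579–93.

Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–710.

Voiculescu, D.-V. (2021). The condenser quasicentral modulus. arXiv:2109.07633.

Yu, S. (2013). Quantum Fisher information as the convex roof of variance. arXiv:1302.5311.

Zhang, X. & Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Statist.* **12**, 2193–216.

# Supplementary material

## A. Proofs for § 2·2

Theorem 1 requires a nearly reducing subspace for a block-tridiagonal matrix. The corresponding spectral norm problem is due to Davidson (1985) and is tied to the theory of almost commuting matrices (Kachkovskiy & Safarov, 2016). We start from a linear cutoff, as in Voiculescu (2021, § 5), and turn it into a subspace. The conversion uses deletion and contraction of subspaces (Lyons, 2003), and was suggested by the decomposition of mixed quantum states in Yu (2013).

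Let $(G,G_\perp)$ be an orthogonal matrix with $\operatorname{span}(G)=\mathcal S$, and let $P=GG^T$. Under Assumption 1,

$$\kappa^{-2}\|G_\perp^T\Xi G\|_F^2\le J_\Xi(\mathcal S)\le\kappa^2\|G_\perp^T\Xi G\|_F^2,\qquad 2\|G_\perp^T\Xi G\|_F^2=\|[P,\Xi]\|_F^2. \tag{A1}$$

To see this, partition $\Xi$ in the basis $(G,G_\perp)$, and let $\rho_j$ be the canonical correlations between the blocks. Then $J_\Xi(\mathcal S)=-\sum_j\log(1-\rho_j^2)$ lies between

$$\sum_j\rho_j^2=\operatorname{tr}(\Xi_{11}^{-1}\Xi_{12}\Xi_{22}^{-1}\Xi_{21})
\quad\text{and}\quad
\sum_j\frac{\rho_j^2}{1-\rho_j^2}=\operatorname{tr}(\Xi_{1|2}^{-1}\Xi_{12}\Xi_{22}^{-1}\Xi_{21}).$$

The diagonal blocks and the Schur complement $\Xi_{1|2}$ have eigenvalues in $[1/\kappa,\kappa]$, which gives (A1).

**Lemma A1.** *Let $M$ be positive definite of order $d$, let $\omega>0$, and let $\mathcal S$ be a subspace of $\mathbb R^{d+1}$. Put $\mathcal S_0=\{v:(v,0)\in\mathcal S\}$ and $\mathcal S_1=\{v:(v,s)\in\mathcal S\text{ for some }s\}$. Then*

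$$\min\{J_M(\mathcal S_0),J_M(\mathcal S_1)\}\le J_{M\oplus\omega}(\mathcal S).$$

*Proof.* Equality holds if the last axis lies in $\mathcal S$ or is orthogonal to it. Otherwise $\mathcal S$ has an orthonormal basis

$$G=\begin{pmatrix}G_0&(1-t)^{1/2}g\\0&t^{1/2}\end{pmatrix},\qquad 0<t<1,$$

where $G_0$ and $G_1=(G_0,g)$ are orthonormal bases of $\mathcal S_0$ and $\mathcal S_1$. Expanding in the last diagonal entry gives

$$|G^T(M\oplus\omega)^{\pm1}G|=(1-t)|G_1^TM^{\pm1}G_1|+t\omega^{\pm1}|G_0^TM^{\pm1}G_0|,$$

with empty determinants equal to one. Multiplying the two identities and applying the Cauchy–Schwarz inequality yields

$$e^{J_{M\oplus\omega}(\mathcal S)/2}\ge(1-t)e^{J_M(\mathcal S_1)/2}+te^{J_M(\mathcal S_0)/2}.\qquad\square$$

Let $I_X$ and $I_{\mathcal I}$ consist of the columns of $I_m$ indexed by the predictors and by $\mathcal I$.

**Lemma A2.** *Under Assumption 1, if $H$ is symmetric, $HI_X=I_X$ and $HI_{\mathcal I}=0$, then*

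$$\delta(\mathcal I)\le(\pi\kappa/2)^2\|[H,\Xi]\|_F^2.$$

*Proof.* Put $T=\pi H/2$ and

$$G=\begin{pmatrix}\sin T\\ \cos T\end{pmatrix},\qquad G_\perp=\begin{pmatrix}\cos T\\-\sin T\end{pmatrix},\qquad \mathcal S=\operatorname{span}(G).$$

The matrix $(G,G_\perp)$ is orthogonal. In an eigenbasis of $T$, with eigenvalues $t_a$, the entries of $G_\perp^T(\Xi\oplus\Xi)G$ are $\Xi_{ab}\sin(t_b-t_a)$. Hence (A1) gives

$$J_{\Xi\oplus\Xi}(\mathcal S)\le\kappa^2\|[T,\Xi]\|_F^2.$$

The subspace $\mathcal S$ contains the predictor axes of the first copy and is orthogonal to the axes $\mathcal I$ of that copy. Rotate the last $m$ coordinates to make the second copy of $\Xi$ diagonal, and remove them one at a time using Lemma A1. Both operations in that lemma preserve the containment and the orthogonality. We obtain an admissible subspace of $\mathbb R^m$ without increasing $J$, and (3) completes the proof. $\square$

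*Proof of Theorem* 1. Let $A$ be the adjacency matrix of a path on $K+1$ vertices, and let $e_j$ be the coordinate vectors of $\mathbb R^{K+1}$. Define

$$\tilde\Xi=\Xi\oplus(A\otimes I_p),\qquad B=\begin{pmatrix}I_X\\K^{-1/2}e_1\otimes I_p\end{pmatrix},\qquad B_j=(B,\tilde\Xi B,\ldots,\tilde\Xi^jB).$$

Let $P_j$ project onto $\operatorname{span}(B_j)$. Put $\tilde H=K^{-1}\sum_{j=1}^KP_j$, and let $H_0$ be its upper left $m\times m$ block.

Since $\tilde\Xi$ maps $\operatorname{span}(B_j)$ into $\operatorname{span}(B_{j+1})$,

$$(I-P_j)\tilde\Xi P_j=(P_{j+1}-P_j)\tilde\Xi(P_j-P_{j-1}).$$

This matrix has rank at most $p$ and norm at most $2\kappa$. The identity also shows that the commutators $[P_j,\tilde\Xi]$ are mutually orthogonal in the Frobenius inner product. As $[H_0,\Xi]$ is a block of $[\tilde H,\tilde\Xi]$,

$$\|[H_0,\Xi]\|_F^2\le8\kappa^2p/K. \tag{A2}$$

Next we show that $H_0$ nearly satisfies the constraints in Lemma A2. From $\tilde HB=B$ and $\|\tilde H\|\le1$,

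$$\|H_0I_X-I_X\|_F^2\le p/K. \tag{A3}$$

The lower block of $B_K$ is $K^{-1/2}W\otimes I_p$, where $W=(e_1,Ae_1,\ldots,A^Ke_1)$. The polynomials $q_0=1$, $q_1(z)=z$ and $q_{k+1}(z)=zq_k(z)-q_{k-1}(z)$ satisfy $q_k(A)e_1=e_{k+1}$ for $k\le K$. Their coefficient vectors are therefore the columns of $W^{-1}$. The absolute coefficients of $q_k$ sum to at most $2^k$, so $\|W^{-1}\|\le2^{K+1}$.

It follows that the smallest singular value of $B_K$ is at least $K^{-1/2}2^{-K-1}$. The rows $\mathcal I$ of $B_K$ have squared Frobenius norm $\tau_K(\mathcal I)$. Using $P_K=B_K(B_K^TB_K)^{-1}B_K^T$ and $\tilde H=P_K\tilde H$, we get

$$\|H_0I_{\mathcal I}\|_F^2\le K4^{K+1}\tau_K(\mathcal I). \tag{A4}$$

Form $H$ from $H_0$ by replacing the predictor rows and columns with those of $I_m$, and the rows and columns in $\mathcal I$ with zeros. By (A3) and (A4),

$$\|H-H_0\|_F^2\le2p/K+2K4^{K+1}\tau_K(\mathcal I).$$

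Finally, $\|[H,\Xi]\|_F\le\|[H_0,\Xi]\|_F+2\kappa\|H-H_0\|_F$. The theorem follows from (A2) and Lemma A2. $\square$

## B. Proofs of the propositions

The following lemma is used for both the upper and the lower bounds.

**Lemma B1.** *Let $D_1,\ldots,D_N$ be independent symmetric $d\times d$ random matrices, each with mean zero and*

$$E(D_{ab}D_{a'b'})=\sigma^2(1_{a=a'}1_{b=b'}+1_{a=b'}1_{b=a'}).$$

*Let $1\le j\le N$, and let the vectors $v,w$ and the matrices $M_1,\ldots,M_{j-1}$ be fixed, with norms at most one. Let $U$ be the average of*

$$f(D_{l_1},\ldots,D_{l_j})=v^TD_{l_1}M_1D_{l_2}\cdots M_{j-1}D_{l_j}w$$

*over ordered tuples of distinct indices. For a universal constant $C_0\ge1$,*

$$E(U^2)\le(C_0\sigma^2/N)^j(d+j)^{j-1}.$$

*Proof.* In Frobenius-orthonormal coordinates on symmetric matrices, each $D_l$ has covariance $2\sigma^2I$. Regard the multilinear form $f$ as a tensor, and let $\bar f$ be its symmetrization. Terms of $U$ with different index sets are uncorrelated, so

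$$E(U^2)=\frac{(2\sigma^2)^j\,j!\,\|\bar f\|_F^2}{N(N-1)\cdots(N-j+1)}.$$

The denominator is at least $(N!)^{j/N}\ge(N/e)^j$.

Let $G$ be a symmetric matrix with independent standard normal coordinates. The degree $j$ component in the Hermite expansion of $f(G,\ldots,G)$ has second moment $j!\|\bar f\|_F^2$. The gradient of $f(G,\ldots,G)$ has Frobenius norm at most $j\|G\|^{j-1}$. By the Gaussian Poincaré inequality,

$$j!\|\bar f\|_F^2\le\operatorname{var}f(G,\ldots,G)\le j^2E\|G\|^{2j-2}.$$

Now $E\|G\|\le(2d)^{1/2}$, and $\|G\|$ is 1-Lipschitz in the coordinates. Gaussian concentration gives $E\|G\|^{2j-2}\le\{C(d+j)\}^{j-1}$ for a universal $C$. Combining these bounds proves the lemma. $\square$

*Proof of Proposition* 1. Write $\hat\Xi_l=\Xi^{1/2}(I+D_l)\Xi^{1/2}$. The $D_l$ satisfy the conditions of Lemma B1 with $N=K$, $d=m$ and $\sigma^2=(\lfloor n/K\rfloor-1)^{-1}\le2K/n$.

Expand the products in $\hat\theta_k$. Each entry of $\hat\theta_k-\theta_k$ is a sum of $2^k-1$ terms. Each term is $\kappa^k$ times a statistic of the form in Lemma B1, with $1\le j\le k$. Hence

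$$E\|\hat\theta_k-\theta_k\|^2\le p(2\kappa)^{2k}\max_{1\le j\le k}(2C_0/n)^j(m+j)^{j-1}.$$

Use $(m+j)/n\le(1+p)(1+r/n)$ and sum over $k$. $\square$

*Proof of Proposition* 2. Let $v_0,\ldots,v_{K+1}\in\mathbb R^m$ be the orthonormal directions of the first chain, so that $v_0$ is the axis of $X$ and $v_{K+1}$ is the axis of $Y_1$. Put $T=\sum_{j=0}^Kv_jv_{j+1}^T$. The span of these directions reduces $\Xi$, and on it $\Xi=I+h(T+T^T)$. Thus

$$[\Xi,T-T^T]=-2h(v_0v_0^T-v_{K+1}v_{K+1}^T).$$

The projection $P$ onto an admissible subspace has $Pv_0=v_0$ and $Pv_{K+1}=0$. Therefore

$$2h=|\operatorname{tr}(P[\Xi,T-T^T])|=|\operatorname{tr}\{[P,\Xi]\,(T-T^T)\}|\le\{2(K+1)\}^{1/2}\|[P,\Xi]\|_F.$$

The result follows from (3) and (A1). $\square$

*Proof of Proposition* 3. Let $\mathbb V$ be the $n\times3$ data matrix of $V=(X,Y_1,Y_2)^T$. Let $\mathbb Z$ be the data matrix of $Z$ before rotation, and put $\mathbb G=\mathbb Z\mathbb Z^T$. Two matrices with the same value of $\mathbb Z\mathbb Z^T$ differ by an orthogonal factor on the right. The conditional law of $\mathbb ZO^T$ given $(\mathbb V,\mathbb Z)$ thus depends only on $\mathbb G$, and not on $\phi$. It suffices to compare the laws of $(\mathbb V,\mathbb G)$. We differentiate their characteristic function in $\phi$, and then identify the derivative as the Fourier transform of a small signed measure.

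Let $A$ now be the adjacency matrix of a path on $K$ vertices. Let $\lambda_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $I+hA$. Replace each group $Z^{(a)}$ by its principal components, which leaves $\mathbb G$ unchanged. The covariances of $V$ with the $j$th components of the first and second groups are

$$\xi_j=h(v_{j1},\,v_{jK}\cos\phi,\,v_{jK}\sin\phi)^T,\qquad \xi_j'=h(0,\,-v_{jK}\sin\phi,\,v_{jK}\cos\phi)^T.$$

All other components of $Z$ are independent of $V$, and

$$\operatorname{var}(V\mid Z)=I_3-\sum_j\lambda_j^{-1}(\xi_j\xi_j^T+\xi_j'\xi_j'^T)\succeq(1-2h)I_3\succeq I_3/2. \tag{B1}$$

For a real $n\times3$ matrix $S=(s_0,s_1,s_2)$ and a real symmetric $n\times n$ matrix $\Theta$, put

$$\mathsf e=\exp\{\mathrm i\operatorname{tr}(S^T\mathbb V)+\mathrm i\operatorname{tr}(\Theta\mathbb G)/2\},\qquad\chi_\phi=E(\mathsf e),$$

$$F_j=\lambda_j^{-1}\{(I-\mathrm i\lambda_j\Theta)^{-1}-I\},\qquad \Delta=(I-\mathrm i\Theta)^{-1}-I.$$

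For $g\sim N(0,I_n)$, diagonalizing $\Theta$ gives

$$E\,e^{\mathrm iw^Tg+\mathrm i\lambda g^T\Theta g/2}=e^{-w^T(I-\mathrm i\lambda\Theta)^{-1}w/2}\,E\,e^{\mathrm i\lambda g^T\Theta g/2}. \tag{B2}$$

Regress $V$ on $Z$, apply (B2) to each column of $\mathbb Z$, and use (B1). This yields

$$\chi_\phi=E\{e^{\mathrm i\operatorname{tr}(\Theta\mathbb G)/2}\}\exp\Big[-\frac12\|S\|_F^2-\frac12\sum_j\operatorname{tr}\{S^TF_jS(\xi_j\xi_j^T+\xi_j'\xi_j'^T)\}\Big].$$

The first factor does not depend on $\phi$. In $\xi_j\xi_j^T+\xi_j'\xi_j'^T$, only the off-diagonal entries of the first row and column depend on $\phi$. With $\nu_j=v_{j1}v_{jK}$ and $s_\phi=-s_1\sin\phi+s_2\cos\phi$, we obtain

$$\frac{\partial\chi_\phi}{\partial\phi}=-h^2s_0^T\Big(\sum_j\nu_jF_j\Big)s_\phi\,\chi_\phi. \tag{B3}$$

Direct calculation gives $F_j=\Delta+(\lambda_j-1)\Delta F_j$. The numbers

$$\mu_k=\sum_j\nu_j(\lambda_j-1)^{k-1}=h^{k-1}(A^{k-1})_{1K}$$

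vanish for $k<K$ and satisfy $|\mu_k|\le(2h)^{k-1}$. Iterating the identity for $F_j$ therefore gives

$$\sum_j\nu_jF_j=\sum_{k=K}^{2K}\mu_k\Delta^k+\Delta^{2K}\sum_j\nu_j(\lambda_j-1)^{2K}F_j. \tag{B4}$$

We represent the factors in (B3) and (B4) using three independent sources of noise.

- By (B1), we can write $\mathbb V=\mathbb V'+2^{-1/2}(\eta_0,\eta_1,\eta_2)$, where the $\eta_a$ are independent $N(0,I_n)$ vectors, independent of $(\mathbb V',\mathbb Z)$. Put $\eta_\phi=-\eta_1\sin\phi+\eta_2\cos\phi$.
- Let $g_1,\ldots,g_N$ be the columns of $\mathbb Z$ outside the three groups. Let $U_k$ be the average of $(g_{l_1}g_{l_1}^T-I)\cdots(g_{l_k}g_{l_k}^T-I)$ over ordered tuples of distinct indices. It is defined for $k\le2K$, since $N\ge5K$.
- Write the columns of the third group as $\lambda_j^{1/2}\zeta_j$, where $\zeta_j\sim N(0,I_n)$.

Define the real random variable

$$R_\phi=2h^2\eta_0^T\Big\{\sum_{k=K}^{2K}\mu_kU_k+U_{2K}\sum_j\nu_j(\lambda_j-1)^{2K}\lambda_j^{-1}(\zeta_j\zeta_j^T-I)\Big\}\eta_\phi.$$

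The exponential $\mathsf e$ is a product of independent factors: one for each $\eta_a$, $g_l$ and $\zeta_j$, and one for the remaining variables. Each term of $R_\phi$ is multilinear in distinct members of the collection $\eta_a$, $g_lg_l^T-I$, $\zeta_j\zeta_j^T-I$. Differentiating (B2) in $w$ shows that $E(R_\phi\mathsf e)/\chi_\phi$ is obtained from $R_\phi$ by the substitutions

$$\eta_a\mapsto2^{-1/2}\mathrm is_a,\qquad g_lg_l^T-I\mapsto\Delta,\qquad\lambda_j^{-1}(\zeta_j\zeta_j^T-I)\mapsto F_j.$$

By (B3) and (B4), $\partial\chi_\phi/\partial\phi=E(R_\phi\mathsf e)$. All these variables can be constructed to depend continuously on $\phi$. By uniqueness of Fourier transforms, the laws of $(\mathbb V,\mathbb G)$ at $\pi/2$ and at $0$ differ by the signed measure

$$\mathcal A\mapsto\int_0^{\pi/2}E[R_\phi1\{(\mathbb V,\mathbb G)\in\mathcal A\}]\,d\phi.$$

Their total variation distance is thus at most $(\pi/4)\sup_\phi E|R_\phi|$.

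It remains to bound $E|R_\phi|$. Apply Lemma B1 to each entry of $U_k$, with $d=n$ and $\sigma=1$. Since $N\ge r/2$, for $k\le2K$,

$$E\|U_k\|_F^2\le n^2(C_0/N)^k(n+k)^{k-1}\le n\{x/(2h)\}^{2k}.$$

For a matrix $M$ independent of $(\eta_0,\eta_\phi)$, we have $E|\eta_0^TM\eta_\phi|\le(E\|M\|_F^2)^{1/2}$. Also,

$$E(\zeta_j\zeta_j^T-I)^2=(n+1)I,\qquad\sum_j|\nu_j|\le1,\qquad|\lambda_j-1|\le2h,\qquad\lambda_j^{-1}\le2.$$

For $x\le1/2$, these bounds give

$$E|R_\phi|\le hn^{1/2}\sum_{k\ge K}x^k+4h^2\{n(n+1)\}^{1/2}x^{2K}\le2y+6y^2.\qquad\square$$

## C. Proofs for § 2·4

Suppose that $\tau_K\ge4t$ throughout the alternative. Under the null, $\tau_K=0$. By the triangle inequality, Algorithm 1 is correct under either hypothesis whenever $\sum_k\|\hat\theta_k-\theta_k\|^2<t$. By Markov's inequality and Proposition 1, the sum of its maximal error probabilities is at most

$$\frac{2C_2^K}{tn}\Big(1+\frac rn\Big)^{K-1}. \tag{C1}$$

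For the lower bounds, $Q_{\pi/2}$ is a mixture of null distributions. By Proposition 2, $Q_0$ is a mixture of alternatives whenever $\epsilon\le h^2/\{\kappa^2(K+1)\}$. If also $x\le1/2$, Proposition 3 gives

$$\mathcal R(\epsilon)\ge\mathcal R_{K+1}(\epsilon)\ge1-2y-6y^2. \tag{C2}$$

*Proof of Theorem* 2. For (i), choose a fixed integer $K'\ge u$ with $C_1p/K'\le\epsilon/2$. Under the alternative, Theorem 1 gives $\tau_{K'}\ge\epsilon C_1^{-K'}/2$.

Let $b_j$ be the first row of $\Sigma^j\beta$. Since $\|(\Xi^k)_{XX}\|\le\kappa^k$ and $\|\Sigma_X^{-1}\|\le\kappa$, solving (2) bounds $\|b_0\|,\ldots,\|b_{u-1}\|$ by a constant times $\tau_u^{1/2}$. The restriction of $\Sigma$ to $\mathcal E$ has $u$ eigenvalues, all in $(0,\kappa]$. By the Cayley–Hamilton theorem, the $b_j$ obey a linear recurrence of order $u$ with bounded coefficients. The bound therefore extends to $b_u,\ldots,b_{K'-1}$ with a larger constant.

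Using (2) again gives $\tau_{K'}\le C_3\tau_u$, where $C_3$ depends only on $u$, $K'$ and $\kappa$. Hence $\tau_u\ge4t$ under the alternative, for a constant $t>0$. With $K=u$, the bound (C1) is at most a constant times $n^{-1}+r^{u-1}/n^u$. Taking $C$ large ensures both $n\ge4u$ and risk at most $\alpha$.

For (ii), take $K=u-1$, $h=h_0$ and $\epsilon_0=h_0^2/(\kappa^2u)$. If $1\le n\le cr^{1-1/u}$, then $r\ge1/c$ and $n/r\le c$. For small $c$ this ensures $r\ge10K$ and $x\le1/2$. Moreover, $y^2$ is at most a constant times $n^u/r^{u-1}\le c^u$. The claim follows from (C2). $\square$

*Proof of Corollary* 2. Split the sample into $\lceil16\log(2r)\rceil$ parts of equal size, discarding any remainder. On each part, apply the test of Theorem 2(i) with $\alpha=1/4$ to each response, and take a majority vote. By Hoeffding's inequality, the vote is wrong with probability at most $(2r)^{-2}$ for each response that is inactive or has $\delta(\{i\})\ge\epsilon$. A union bound completes the proof. $\square$

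*Proof of Theorem* 3. Put $L=\log n/\log(1+r/n)$. Since $1+r\le n(1+r/n)$, we have $1/\psi_{n,r}\le1+L$. If $r\ge n$, we also have $1/\psi_{n,r}\ge\max(1,L)$.

For (i), let $K=\lfloor c_1L\rfloor$ for a small constant $c_1\in(0,1)$. Suppose first that $K=0$. Then $\psi_{n,r}$ is bounded below by a positive constant. Taking the orthogonal complement of the axis of $Y_1$ in (3) shows that $\delta\le2\log\kappa$. The alternative is therefore empty for large $C$, and the test that always accepts suffices.

Now suppose $K\ge1$. Then $n\ge(1+\gamma)^{K/c_1}$, which exceeds $\max(4K,2^K,\alpha^{-2})$ when $c_1$ is small. In particular, Algorithm 1 is defined and runs in polynomial time. If $\delta\ge(C_1p+1)/K$, Theorem 1 gives $\tau_K\ge4t$ with $t=(4KC_1^K)^{-1}$.

Because $1+r/n\ge1+\gamma$, there is a constant $a$, not depending on $c_1$, such that (C1) is at most

$$n^{-1}(1+r/n)^{aK}\le n^{ac_1-1}.$$

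For $c_1\le1/(2a)$ this is at most $n^{-1/2}\le\alpha$. Finally, $1/K\le2/(c_1L)\le4\psi_{n,r}/c_1$, which proves (i).

For (ii), choose $0<c_0\le\min\{h_0^2,1/(192C_0)\}$ with $2c_0^{1/2}+6c_0\le\alpha$. Set

$$h^2=c_0\min(1,r/n),\qquad K=\begin{cases}\max(1,\lceil L\rceil),&r\ge n,\\ \lceil\log_2r\rceil,&r<n.\end{cases}$$

In both cases $K\le n$ and $K\le1+\log_2r\le r/10$, so $x^2\le24C_0h^2n/r$.

If $r\ge n$, then $x^2\le\{4(1+r/n)\}^{-1}$, and hence $y^2\le c_0n(1+r/n)^{-K}\le c_0$. Also $K+1\le3\max(1,L)\le3/\psi_{n,r}$, so $h^2/(K+1)\ge c_0\psi_{n,r}/3$.

If $r<n$, then $x^2\le1/8$, and hence $y^2\le c_0r8^{-K}\le c_0$. Also

$$\frac{h^2}{K+1}\ge\frac{c_0r}{n(2+\log_2r)}\ge\frac{c_0\psi_{n,r}}3.$$

In both cases (C2) gives $\mathcal R(c\psi_{n,r})\ge1-\alpha$ with $c=c_0/(3\kappa^2)$. $\square$
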